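# Optimal Preference Queries in Automated Negotiation: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—A negotiating agent can learn the issue weights of a linear additive utility by asking its user to compare outcomes. Magra, Baarslag and Spreij proposed the algorithm OQS-n, which chooses these comparisons by longest-edge bisection of the simplex of weights. Their main theorem assumes n issues, a uniform prior, and known best and worst outcomes of utilities 1 and 0. It says that the first n−1 queries have maximal information potential and only need outcomes assembled from the best and the worst one. Their argument is an induction with a case analysis on the vertices of the posterior polytope. We replace the case analysis by one observation: if a vector is normal to one of the first n−1 cuts, then so is its vector of signs. The proof is self-contained and covers every way of breaking ties between longest edges. We also recover their explicit decision rule, and show that n−1 cannot be raised to n when ties are broken arbitrarily.**

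## I. Introduction

An agent that negotiates for a person needs to know how that person trades one issue against another. Every question takes effort to answer, so questions should be few and informative. They must also be questions that the agent can formulate from the little it knows.

Online elicitation methods choose their questions while the negotiation runs [1]. Offline methods gather information beforehand. For linear utilities, a comparison of two outcomes cuts the set of possible weights by a hyperplane. One can therefore choose a good hyperplane and then construct two outcomes that realize it, as in [2], [3]. This construction is not generally available when the agent knows only the best and the worst value of each issue.

Magra, Baarslag and Spreij [4], following earlier work with Kaisers [5], address this difficulty. Their algorithm OQS-n bisects the simplex of weights along a longest edge, a procedure familiar from global optimization [6]. Their main result [4, Theorem 2] states that best and worst values suffice to realize the first $n-1$ cuts. The only proof we know of is the one outlined there. It observes that the posterior polytope retains two vertices of the original simplex, and then appeals to an examination of the possible vertex configurations, which is not written out.

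We give a complete proof that needs no such examination. From [4] we keep two elementary observations, both proved again below: a bisection halves the volume, and two original vertices remain. The second implies that the normal $c$ of each cut is determined by equations $c_i+c_j=0$. These equations still hold when every coordinate is replaced by its sign, and the signs specify the query. The underlying linear algebra is classical. Solution spaces of such equations are described in Zaslavsky's theory of signed graphs [7], and related sign arguments appear in proofs of half-integrality for vertex packing [8]. Our contribution is to see that this fact settles the theorem. We use no result from these works.

Section II fixes the framework. Section III describes the algorithm, proves the theorem and derives the decision rule. Section IV gives two examples concerning the role of ties.

## II. The Information Framework

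We use the framework of [4], with binary answers and a uniform prior as in their theorem. Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The unknown parameter $\theta^*$ belongs to the simplex
$$\Delta=\operatorname{conv}\{e_1,\dots,e_n\}\subset H:=\Big\{\theta\in\mathbb R^n:\sum_i\theta_i=1\Big\}.$$
We call the unit vectors $e_1,\dots,e_n$ the *corners*. The prior $\Pi$ is $(n-1)$-dimensional volume on $\Delta$, normalized to have total mass 1. Under a parameter $\theta$, a query $q$ has an answer $a(\theta,q)\in\{0,1\}$. The user reports $a^*(q)=a(\theta^*,q)$.

**Definition 1** (Posterior set)**.** The posterior set $R$ consists of all $\theta\in\Delta$ that agree with the answers received so far.

**Definition 2** (Information potential)**.** If $\Pi(R)>0$, the information potential of a further query $q$ is
$$I(R,q)=\min_{b\in\{0,1\}}\,-\log_2\frac{\Pi(\{\theta\in R:a(\theta,q)=b\})}{\Pi(R)}.\tag{1}$$

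### A. The Optimization Problem

**Problem 1.** Choose a prescribed number of queries in succession, so that each has positive information potential and maximizes it over all available queries, given the earlier answers.

The two fractions in (1) sum to 1. Hence every query satisfies $I(R,q)\le1$, with equality exactly when it divides $R$ into two parts of equal mass. A sequence whose queries all have potential 1 is called *maximally optimal*. Such a sequence solves Problem 1, whatever other binary queries are available.

## III. Optimal Querying in Multi-Issue Domains

Let $\Omega=I_1\times\dots\times I_n$, where the issues $I_i$ are arbitrary sets. The user's utility is linear additive:
$$u^*(\omega)=\sum_{i=1}^n\theta_i^*u_i^*(\omega_i),\qquad u_i^*:I_i\to[0,1].$$
The agent knows outcomes $\omega^{\max}$ and $\omega^{\min}$ of utilities 1 and 0. It need not know the functions $u_i^*$.

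For $S\subseteq[n]$, let $\omega^S$ agree with $\omega^{\max}$ on $S$ and with $\omega^{\min}$ elsewhere, and write $\theta_S=\sum_{i\in S}\theta_i$. The two extreme utilities force $\theta_i^*u_i^*(\omega_i^{\max})=\theta_i^*$ and $\theta_i^*u_i^*(\omega_i^{\min})=0$ for every $i$. Thus $u^*(\omega^S)=\theta^*_S$. The agent can formulate every query in
$$\mathcal Q_{n,1}=\{(\omega^S\ge\omega^T?):S,T\subseteq[n],\ S\cap T=\varnothing\}.$$
Under the parameter $\theta$, such a query has answer 1 exactly when $\theta_S\ge\theta_T$. We say that it *cuts along* $\{\theta\in H:\theta_S=\theta_T\}$.

### A. The Bisection Algorithm

**Algorithm 1** (OQS-n [4])**.** Start with $V=\{e_1,\dots,e_n\}$. In each round:

1. Choose $p,p'\in V$ at maximal Euclidean distance in $\mathbb R^n$, breaking ties arbitrarily.
2. Put $m=(p+p')/2$ and $W=(V\setminus\{p,p'\})\cup\{m\}$.
3. Ask a query that cuts along the affine hull $\ell$ of $W$.
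4. Replace $V$ by $W\cup\{p\}$ or $W\cup\{p'\}$, whichever lies on the side of $\ell$ indicated by the answer.

The difficulty is whether step 3 can be carried out within $\mathcal Q_{n,1}$. Whenever it can, the query is optimal, by the usual property of bisection.

**Lemma 1.** As long as step 3 can be carried out, $V$ remains a basis of $\mathbb R^n$, the posterior set equals $\operatorname{conv}V$ up to a null set, and each query has information potential 1.

*Proof.* The first two assertions hold initially. Suppose that they hold at the start of a round. The mass of $\operatorname{conv}V$ is $|\det V|$, and replacing $p$ or $p'$ by $m$ halves this determinant. So $W\cup\{p\}$ and $W\cup\{p'\}$ are bases, and the convex hull of each fills half of $\operatorname{conv}V$. The two hulls lie on opposite sides of $\ell$, because $\ell$ contains the midpoint of $p$ and $p'$. The query therefore halves the posterior mass, and step 4 retains the correct half. □

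### B. The Main Theorem

**Theorem 1** ([4, Theorem 2])**.** In the setting above, for every $\theta^*\in\Delta$ and every way of breaking ties, each of the first $n-1$ cuts of OQS-n is realized by a query in $\mathcal Q_{n,1}$. These queries form a maximally optimal sequence for Problem 1.

*Proof.* For $x,y\in\Delta$ we have
$$\|x-y\|^2=\|x\|^2+\|y\|^2-2\,x\cdot y\le2,$$
with equality exactly when $x$ and $y$ are distinct corners. A round discards just one vertex, so each of the first $n-1$ rounds starts with at least two corners in $V$, and must bisect an edge between two corners. In any of these rounds, every point of $W$ thus has the form $(e_i+e_j)/2$, where $i=j$ is allowed.

By Lemma 1, $W$ consists of $n-1$ linearly independent vectors. Take $c\ne0$ orthogonal to them, and put $s_i=\operatorname{sgn}(c_i)\in\{-1,0,1\}$. Since
$$c_i+c_j=0\quad\Longrightarrow\quad s_i+s_j=0,\tag{2}$$
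the nonzero vector $s$ is also orthogonal to $W$. With $S=\{i:s_i=1\}$ and $T=\{i:s_i=-1\}$, we obtain
$$\ell=H\cap\operatorname{span}W=H\cap s^\perp=\{\theta\in H:\theta_S=\theta_T\}.$$
So $(\omega^S\ge\omega^T?)\in\mathcal Q_{n,1}$ realizes the cut. By Lemma 1, its information potential is 1. □

In particular, the posterior set has mass exactly $2^{-k}$ after $k\le n-1$ queries, whatever the answers.

The proof did not require computing any query. For one natural way of breaking ties, a short computation gives the decision rule of [4, Corollary 2].

**Corollary 1.** Suppose that each of the first $n-1$ rounds selects the two remaining corners of smallest index. Then the queries can be taken to be $q_1=(\omega^{\{1\}}\ge\omega^{\{2\}}?)$ and, for $2\le k\le n-1$ with $q_{k-1}=(\omega^S\ge\omega^T?)$,
$$q_k=\begin{cases}(\omega^{S\cup\{k+1\}}\ge\omega^T?)&\text{if }a^*(q_{k-1})=0,\\[2pt](\omega^S\ge\omega^{T\cup\{k+1\}}?)&\text{if }a^*(q_{k-1})=1.\end{cases}\tag{3}$$

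*Proof.* The first cut has normal $e_1-e_2$. Each round replaces one of the two lowest corners by their midpoint. Hence round $k\ge2$ bisects the edge between $e_{k+1}$ and the endpoint $e_r$, $r\le k$, retained in round $k-1$. At that time, $e_{k+1}$ is the only vertex whose $(k+1)$-th coordinate is nonzero.

Let $W$ and $s=\mathbf 1_S-\mathbf 1_T$ be the spanning set and the normal of round $k-1$. Then $s_{k+1}=0$, because $e_{k+1}\in W$. Since $e_r$ lies strictly on the side indicated by the answer, $s_r=1$ if $a^*(q_{k-1})=1$, and $s_r=-1$ otherwise. The nonzero vector $s-s_re_{k+1}$ is orthogonal to $W\setminus\{e_{k+1}\}$ and to $(e_r+e_{k+1})/2$. These points span the cut of round $k$, which gives (3). □

## IV. Examples

Write $m_{ij}=(e_i+e_j)/2$. The first example shows that Theorem 1 covers runs that rule (3) does not describe, even after relabeling the issues.

Take $n=4$. Suppose that round 1 bisects the edge $e_1e_2$ and retains $e_1$, and that round 2 bisects $e_3e_4$ and retains $e_3$. Round 3 must then bisect $e_1e_3$, with $W=\{m_{12},m_{34},m_{13}\}$. The equations $c_1+c_2=c_3+c_4=c_1+c_3=0$ give $s=\pm(1,-1,-1,1)$. The three questions are
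$$\theta_1\ge\theta_2?\qquad\theta_3\ge\theta_4?\qquad\theta_1+\theta_4\ge\theta_2+\theta_3?$$
The second involves two issues, whereas the second question of (3) always involves three.

The second example shows that, for every $n\ge2$, Theorem 1 fails with $n$ in place of $n-1$. Let $\theta_1^*>1/2$ and follow Corollary 1. Every answer is 1, so after $n-1$ rounds
$$V=\{e_1,m_{12},\dots,m_{1n}\}.$$
This is the vertex set of a half-size copy of $\Delta$, in which every edge is longest. Round $n$ may therefore bisect $e_1m_{12}$. Its cut is spanned by $(3e_1+e_2)/4$ and the points $m_{1j}$ with $j\ge3$. Up to scale, the normal has $c_1=1$, $c_2=-3$ and $c_j=-1$ for $j\ge3$. No nonzero multiple of this vector lies in $\{-1,0,1\}^n$, so no query in $\mathcal Q_{n,1}$ realizes the cut.

## V. Conclusion and Discussion

We have given a short proof of the theorem of Magra, Baarslag and Spreij under their assumptions and for arbitrary tie-breaking. During the first $n-1$ rounds, every cut is spanned by corners and edge midpoints of the original simplex. Implication (2) then turns any normal of the cut into a comparison of two outcomes that the agent can formulate. There is no need to know which midpoints occur, how they are arranged, or what the earlier queries were.

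As in [4], optimality rests on the uniform prior, under which halving the volume halves the posterior mass. The second example of Section IV limits only the guarantee for arbitrary tie-breaking. It does not exclude longer maximally optimal sequences in $\mathcal Q_{n,1}$ chosen in other ways.
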